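\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[inline]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{The Optimal Threshold and Communication Cost of Perfectly Private Discriminator-Based Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In discriminator-based federated learning, each user's update is weighted by a trust score, and the federator must learn only the weighted average. We determine how many users and how much communication this requires when privacy is perfect, errors are not allowed and there is no trusted setup. Suppose that $n$ users hold updates of dimension $d$, that $t$ of them collude with the federator, $b$ are Byzantine and $e$ drop out, with $1\le b\le t$. Under mild conditions on the quantizer and the discriminator, the task is solvable exactly when $s=n-2t-b-e$ is positive. For large $d$ and $e\le n/2$, the optimal communication per user is of order $dn/s$, up to word-length factors. Our scheme, CertITFL, computes the same aggregate as the ByITFL scheme of Xia et al.\ with fewer users. For partition parameter $m$, it lowers the per-user cost from $O(dn^3/m+n^4)$ to $O(dn/m+n^2\log n)$. It also supports the exact ReLU discriminator. The matching converse holds for all interactive protocols.
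\end{abstract}

\section{Introduction}
In federated learning (FL)~\cite{mcmahan}, a federator trains a model by repeatedly combining updates that users compute on their own data. An individual update discloses information about that data, so the federator should see only an aggregate~\cite{bonawitz}. At the same time, one malicious update can ruin a plain average~\cite{blanchard}, so every update has to be examined. The difficulty is to examine updates that nobody may see.

FLTrust~\cite{fltrust} compares each normalized update with a reference update held by the federator. A \emph{discriminator function} turns their inner product into a weight, called the trust score. Xia, Hofmeister, Egger and Bitar~\cite{xia} gave two schemes that compute this rule with information-theoretic (IT) privacy when the discriminator is a polynomial of degree $\tau$. With $b$ Byzantine users, $t$ colluding users, $e$ dropouts and updates split into $m$ parts, their scheme ByITFL needs
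\begin{equation}\label{eq:old}
n\ge 2b+(\tau+2)(m+t-1)+e+1
\end{equation}
users, each of whom communicates $O(dn^3/m+n^4)$ symbols. Their second scheme, LoByITFL, is much cheaper, but it relies on a trusted third party (TTP) and has a positive probability of error.

Other robust schemes give weaker guarantees or treat other rules. BREA~\cite{brea} and ByzSecAgg~\cite{byzsecagg} use computational commitments and disclose pairwise distances. RFLPA~\cite{rflpa} discloses each user's cosine similarity. Giskard~\cite{giskard} computes a median with random committees, which fail with small probability. Tight rates are known for private summation without Byzantine users~\cite{yi}, where $O(d)$ symbols per user suffice for $t\le n/2$.

The strongest point of comparison is general multiparty computation (MPC). For $b\le t$, Fitzi, Hirt and Maurer~\cite{fhm} showed that all functions can be computed with perfect security if and only if $n>2t+b+e$. Hirt and Mularczyk~\cite{hm} obtained communication linear in $n$ per multiplication in this setting, which for our task means order $dn$ per user. Packed secret sharing reduces the cost when the corrupt parties of all kinds together are sufficiently far below $n/3$~\cite{fy,dik}. Lower bounds that mirror this saving are known for functionalities constructed for the purpose~\cite{dln,ds,dls}, and Song and Ye~\cite{sy} proved a lower bound for verifying packed multiplication triples. These results do not say whether aggregation, which is nearly a summation, is as hard as general computation.

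We show that it is, and we give a scheme that meets the bound.
\begin{itemize}[leftmargin=*]
\item Our scheme CertITFL has no TTP and never errs. It needs $\tau(m+t-1)+\min\{b,m+t-1\}$ fewer users than~\eqref{eq:old}, and it saves a factor $n^2$ in the leading term of the per-user cost. For $b\le t$, it turns any surplus $s=n-2t-b-e$ into a factor-$s$ saving over the cost obtained from~\cite{hm}, also when $t+e\ge n/3$.
\item We prove that $s\ge1$ is necessary for this particular aggregation rule, and that users must send $\Omega(d+dt/s)$ bits on average. To our knowledge, no earlier lower bound shows that validating the updates makes private aggregation asymptotically more expensive than private summation.
\end{itemize}

The scheme uses the fact that each user can compute its own trust score, so the others only have to verify it. Letting a client supply a witness is the approach of Prio~\cite{prio} and of verifiable relation sharing~\cite{akp}. Our verification combines the bivariate checks of~\cite{bgw,al,aapp} with the batched subspace tests of~\cite{bh,dik}. The converse starts from a pasting argument of the kind used in~\cite{fhm}, and it isolates a group of $s$ users in the spirit of~\cite{dln,ds}. Its new step is to show, through mean squared errors, that this one group must carry information about many updates at once.

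\section{System Model and Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $x_{\mc S}=(x_i)_{i\in\mc S}$. Vectors are bold, and $\|\cdot\|$ is the Euclidean norm. Entropy and mutual information are $H$ and $I$, and $\mmse(X|Y)=\E\|X-\E[X|Y]\|^2$.

\subsection{Federated Learning Model}
We consider one training iteration of the model in~\cite{xia}. Updates are normalized, scaled by an integer $q\ge2$ and rounded. For a tolerance $0<\varepsilon<1$, the \emph{admissible} updates are
\[
\mc U=\{\bm u\in\mathbb Z^d:\ \|\bm u\|_\infty\le q,\ |\|\bm u\|^2-q^2|<\varepsilon q^2\}.
\]
User $i$ holds $\bm u_i\in\mc U$. (Correct rounding always gives an admissible vector if $q\ge3\sqrt d/\varepsilon$.) The federator holds a reference update $\bm u_0\in\mc U$, which need not be private.

The discriminator $h$ maps the integers in $[-dq^2,dq^2]$ to integers of absolute value at most $h_{\max}$, where $h_{\max}\ge1$. Rational scores are covered by clearing denominators. For a set $\mc A$ of accepted users with contributions $\hat{\bm u}_i$, put
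\[
\Sigma_1=\sum_{i\in\mc A}h(\langle\bm u_0,\hat{\bm u}_i\rangle),\quad
\bm\Sigma_2=\sum_{i\in\mc A}h(\langle\bm u_0,\hat{\bm u}_i\rangle)\,\hat{\bm u}_i .
\]
The aggregate is $\bm\nu=\bm\Sigma_2/\Sigma_1$. Knowing $\bm\nu$ is the same as knowing the rational span of $(\Sigma_1,\bm\Sigma_2)$, and we take this span as the aggregate when $\Sigma_1=0$.

Communication proceeds in synchronous rounds over private pairwise channels and a broadcast channel. A broadcast is charged once to its sender. Remark~\ref{rem:nobc} shows how to do without this channel. The parties have independent discrete random coins and no other setup.

\subsection{Threat Model and Defense Goals}
The federator follows the protocol. At most $b$ users are Byzantine. At most $e$ further users drop out, possibly after sending only some of the messages of a round.

\subsubsection{Byzantine Resilience and Dropout Tolerance}
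A scheme is \emph{resilient with zero error} if, in every execution and whatever the Byzantine users send, the federator outputs a set $\mc A$ and the aggregate of some $\hat{\bm u}_{\mc A}$ such that:
\begin{enumerate*}[label=\emph{(\alph*)}]
\item $\mc A$ contains every user who is neither Byzantine nor a dropout;
\item $\mc A$ contains no user who was silent throughout; and
\item every $\hat{\bm u}_i$ is admissible, and $\hat{\bm u}_i=\bm u_i$ unless $i$ is Byzantine.
\end{enumerate*}

\subsubsection{IT Privacy}
A coalition consists of the federator and a set $\mc T$ of at most $t$ users. Let $\mc H=[n]\setminus\mc T$. The coalition's view $V$ comprises its inputs, coins and private messages, and all broadcasts. Based on its view so far, the coalition chooses the messages of its Byzantine members and the times at which faulty users stop. Byzantine users in $\mc H$ may hold poisoned updates and may stop, but they otherwise follow the protocol. We require, for every distribution of the updates,
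\begin{equation}\label{eq:privacy}
I\big(\bm u_{\mc H};V\mid \bm u_0,\bm u_{\mc T},\mc A,\hat{\bm u}_{\mc A\cap\mc T},\bm\nu\big)=0.
\end{equation}
This is the condition of~\cite{xia}, with the accepted set and the coalition's contributions made explicit. Since the distribution is arbitrary, one may also condition on the coalition's datasets and on the global model.

A user who sends arbitrary messages can forward its shares to the coalition. For privacy, it must therefore be counted in $t$, in ByITFL as well as here. Thus $b\le t$ is the regime in which privacy can hold against all Byzantine users. Our scheme does not assume $b\le t$.

\subsection{Preliminaries}
\subsubsection{Packed Secret Sharing}
Fix a prime $p>2\max\{dq^2,(nqh_{\max})^2\}$ and distinct points $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_m\in\F$. Put
\[
\delta=m+t-1,\qquad g=n-b-e .
\]
A \emph{sharing}~\cite{fy,lcc} is a polynomial $f\in\F[X]$ of degree at most $\delta$. Its \emph{content} is $(f(\beta_l))_{l\in[m]}$, whose entries we call slots, and the share of user $j$ is $f(\alpha_j)$. A \emph{scalar sharing} has the same value in all slots. By interpolation, the content and any $t$ shares can be prescribed freely, and together they determine $f$.

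\subsubsection{Reed--Solomon Decoding}
The shares at positions $J\subseteq[n]$ form a Reed--Solomon code. It has a parity-check matrix with entries $v_j\alpha_j^r$, for $j\in J$ and $0\le r<|J|-\delta-1$, where all $v_j\ne0$. If a word has at most $b$ wrong positions and at least $\delta+1+b$ correct ones, its syndrome determines the error. Decoding, interpolation, multipoint evaluation and its transpose each take $O(n\mu)$ field operations, where $\mu=\log^2n\log\log n$.

\subsubsection{Description of the Discriminator}
We say that $h$ has \emph{size} $\kappa$ if there is a system of equations of degree at most two over $\F$, with $\kappa$ terms in total, with the following property. Its unknowns are $c$, $\sigma$ and auxiliary variables. For each $c$ in the domain of $h$, it is solvable exactly when $\sigma=h(c)$, and a solution can be computed in $O(\kappa)$ operations. By Horner's rule, a polynomial of degree $\tau\ge1$ has size $O(\tau)$. Section~\ref{sec:relu} treats ReLU.

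\section{Main Results}
An iteration of CertITFL has five steps.
\begin{enumerate}[label=\Alph*.]
\item Each user \textbf{scores its own update} and draws a nonzero mask.
\item It distributes these values by \textbf{certified sharing}.
\item The claims certified in this sharing \textbf{validate the update and its score}.
\item The users add the accepted sharings and \textbf{mask the sums}.
\item The federator \textbf{decodes the aggregate}.
\end{enumerate}

\subsection{CertITFL}
\begin{thm}\label{thm:main}
Let $h$ have size $\kappa$, let $m\ge1$, and suppose that
\begin{equation}\label{eq:new}
n\ge b+(m+t-1)+\max\{b,\,m+t-1\}+e+1 .
\end{equation}
Define
\[
W=\frac{n^2}{n-e}\Big(\Big\lceil\frac dm\Big\rceil\log q+\kappa\Big)+n^2\log n .
\]
Then CertITFL has the following properties.
\begin{enumerate}[label=\arabic*),leftmargin=1.5em]
\item It is IT private in the sense of~\eqref{eq:privacy}.
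\item It is resilient with zero error against $b$ Byzantine users and $e$ dropouts.
\item In every execution, each non-Byzantine user sends $O(W)$ symbols, and the federator sends and reads $O(dn/m+n^2)$ symbols.
\item If no wrong message is sent, each user receives $O(W)$ symbols and performs $O(W\mu)$ operations. In general, these two bounds grow by at most a factor $n$. The federator performs $O((dn/m+n^2)\mu)$ operations and converts $d$ field elements to fractions.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For fixed $q$ and $\tau$, and $e\le n/2$, we have $W=O(dn/m+n^2\log n)$. Table~\ref{tab:cost} compares the schemes. The aggregate is the one used in~\cite{xia}, so convergence statements about that rule apply unchanged. ByITFL opens each squared norm modulo $p$ to the federator. CertITFL keeps the norms hidden and verifies them over the integers, which accounts for the factor $\log q$.

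\begin{table*}[t]
\centering
\caption{Number of users and symbols sent, for fixed $q$ and $\tau$ and $e\le n/2$. Here $\delta=m+t-1$ and $s=n-2t-b-e$. The federator column includes the symbols it reads.}
\label{tab:cost}
\begin{tabular}{l|c|c|c|c|c}
 & Users needed & Per user & Federator & No TTP & Zero error\\\hline
ByITFL~\cite{xia} & $2b+(\tau+2)\delta+e+1$ & $O(\frac dm n^3+n^4)$ & $O(\frac dm n+n^2)$ & yes & yes\\
LoByITFL~\cite{xia} & $b+\delta+e+1$ & $O(\frac dm n+n)$ & $O(\frac dm n^2+n^2)$ & no & no\\
General MPC~\cite{hm}, $b\le t$ & $2t+b+e+1$ & $O(dn)+\mathrm{poly}(n)$ & $O(dn+n^2)$ & yes & yes\\
CertITFL & $b+\delta+\max\{b,\delta\}+e+1$ & $O(\frac dm n+n^2\log n)$ & $O(\frac dm n+n^2)$ & yes & yes\\\hline
Converse (Theorem~\ref{thm:converse}) & $2t+b+e+1$ & $\Omega(d+\frac{dt}{s})$ bits & -- & yes & yes
\end{tabular}
\end{table*}

\subsection{Converse and Optimality}
In the converse, the number of bits on a link is the entropy of its transcript. This is a lower bound on the expected length of any uniquely decodable encoding of that transcript.

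\begin{thm}\label{thm:converse}
Let $n\ge3$, $b,t\ge1$, $\varepsilon\le1/15$ and $1+4/\varepsilon\le d\le3q^2/4$. Suppose that $h(qc)\ne0$ for some integer $c$ with $|c|\le q/2$. Put $s=n-2t-b-e$. If a scheme is IT private and resilient with zero error, then:
\begin{enumerate}[label=\arabic*),leftmargin=1.5em]
\item $s\ge1$;
\item for some distribution of the updates, when $b+e-1$ users are silent and all others follow the protocol, the latter send on average at least
\[
\max\Big\{\frac d5,\ \frac{(2t-3)\,d}{200\,s}\Big\}\quad\text{bits each.}
\]
\end{enumerate}
The second term bounds the private user-to-user traffic alone.
\end{thm}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\begin{cor}\label{cor}
Under the assumptions of Theorem~\ref{thm:converse}, let $b\le t$. A private scheme with zero error exists if and only if $s\ge1$. If also $e\le n/2$ and $d\ge s(\kappa+n\log n)$, the least possible worst-case number of bits sent per user is between $\Omega(dn/s)$ and $O((dn/s)\log q\log p)$.
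\end{cor}
\begin{proof}
For $s\ge1$, take $m=\lceil s/2\rceil$. Then $\delta\ge b$, and~\eqref{eq:new} reads $2m-1\le s$, which holds. Under the further conditions, $W=O((dn/s)\log q)$. Conversely, Theorem~\ref{thm:converse} gives $s\ge1$ and a cost of $\Omega(d(s+t)/s)$, and $3t+s\ge n-e\ge n/2$.
\end{proof}

\section{CertITFL}
Condition~\eqref{eq:new} is equivalent to the two inequalities
\begin{equation}\label{eq:g}
g\ge2\delta+1,\qquad g\ge\delta+1+b .
\end{equation}
The first lets us test products of two sharings, and the second lets us decode sharings. We never decode a product.

\subsection{Local Scoring}
The federator broadcasts $\bm u_0$. User $i$ computes $\|\bm u_i\|^2$, $c_i=\langle\bm u_0,\bm u_i\rangle$, $\sigma_i=h(c_i)$ and $\sigma_i\bm u_i$. It draws $\lambda_i$ uniformly from $\F\setminus\{0\}$. Vectors are padded with zeros and cut into $D=\lceil d/m\rceil$ blocks of length $m$.

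\subsection{Certified Sharing}
This procedure lets a user, the dealer, distribute sharings and prove claims about them. It uses four linear spaces:
\begin{align*}
\mc C_{\rm sh}&=\{\text{sharings}\},\qquad \mc C_{\rm sc}=\{\text{scalar sharings}\},\\
\mc C_0&=\{f:\deg f\le2\delta,\ f(\beta_l)=0\text{ for all }l\},\\
\mc C_+&=\{f:\deg f\le2\delta,\ \textstyle\sum_l f(\beta_l)=0\}.
\end{align*}
A \emph{claim} has the form $Q\in\mc C$, where $\mc C$ is one of these spaces and $Q$ is a public linear combination of products of at most two sharings, each of them dealt or public. The list of claims always includes $f\in\mc C_{\rm sh}$ or $f\in\mc C_{\rm sc}$, as appropriate, for each dealt $f$. We call these the \emph{degree claims}. User $j$ can compute $Q(\alpha_j)$ from its shares.

The dealer draws its sharings independently and uniformly, subject to their contents. Claims with the same space $\mc C$ are grouped into batches of $K=g-t$, padded with the claim $0\in\mc C$. For each batch $Q_1,\dots,Q_K$, the dealer draws independent uniform $R_1,\dots,R_t\in\mc C$ and sets
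\begin{equation}\label{eq:S}
S(X,Y)=\sum_{a=1}^tR_a(X)Y^{a-1}+\sum_{a=1}^KQ_a(X)Y^{t+a-1}.
\end{equation}
The \emph{packet} of user $j$ consists of its shares and, for each batch, the values $R_a(\alpha_j)$ and the polynomial $\col_j(X)=S(X,\alpha_j)$. A well-formed packet must have $\col_j\in\mc C$. From its shares and the values $R_a(\alpha_j)$, user $j$ computes $\row_j(Y)=S(\alpha_j,Y)$ by~\eqref{eq:S}.

The packets of $j$ and $k$, where $j=k$ is allowed, are \emph{consistent} if in every batch
\[
\row_j(\alpha_k)=\col_k(\alpha_j),\qquad \col_j(\alpha_k)=\row_k(\alpha_j).
\]
The \emph{cross list} of $j$ for $k$ is $j$'s side of these equations, in an order common to both users. The procedure runs as follows.
\begin{enumerate}[label=S\arabic*.,leftmargin=2.2em]
\item The dealer sends the packets. A missing or malformed packet is replaced by the zero packet.
\item In the next round, the dealer broadcasts a confirmation. Without one, it is rejected and the procedure ends.
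\item Every two users exchange cross lists. A missing or malformed list is ignored. A user who receives a list different from its own broadcasts a \emph{complaint}, giving the partner, the first position of disagreement and its own entry there.
\item The dealer \emph{publishes}, that is, broadcasts, the packet of every user who complained with a wrong entry. It is rejected if two users complained about each other, with the same position and different entries, and neither packet is published.
\item Each user with an unpublished packet broadcasts an \emph{accusation} if that packet is inconsistent with itself or with a published packet. The dealer publishes the packets of these accusers. This step repeats until no user with an unpublished packet accuses.
\end{enumerate}
Only the first publication for each user counts. The dealer is rejected as soon as it ignores an accuser, publishes a malformed packet, publishes more than $b$ packets, or publishes two inconsistent (possibly equal) packets. Otherwise it is \emph{accepted}, and published packets replace the private ones. The decision depends only on broadcasts, so all users agree on it.

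\subsection{Validation of Updates and Scores}\label{sec:claims}
We first describe range claims. For integers $L<L'$, let $r=\lceil\log_2(L'-L+1)\rceil$. Take the weights $\omega_a=2^{a-1}$ for $a<r$ and $\omega_r=L'-L+1-2^{r-1}$. Their subset sums are exactly $0,\dots,L'-L$. To show that every slot of $f$ lies in $[L,L']$ modulo $p$, the dealer adds sharings $z_1,\dots,z_r$ and claims
\[
z_a^2-z_a\in\mc C_0\ \ (a\in[r]),\qquad f-L-\textstyle\sum_a\omega_az_a\in\mc C_0 .
\]
For $L=L'$, the sum is empty.

All users act as dealers in parallel. User $i$ deals sharings $f_a$ and $w_a$, $a\in[D]$, of the blocks of $\bm u_i$ and $\sigma_i\bm u_i$. It also deals scalar sharings $f_{\rm nm},f_c,f_\sigma,f_\lambda,f_{\rm inv}$ of $\|\bm u_i\|^2,c_i,\sigma_i,\lambda_i,\lambda_i^{-1}$, and scalar sharings of the auxiliary variables of $h$. Let $U_a$ be a public sharing of block $a$ of $\bm u_0$, and let $P$ be a public sharing of the indicator of the padding slots. Besides the degree claims, the user certifies:
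\begin{enumerate}[label=V\arabic*.,leftmargin=2.4em]
\item the slots of each $f_a$ lie in $[-q,q]$, and $Pf_D\in\mc C_0$;
\item $\sum_af_a^2-f_{\rm nm}/m\in\mc C_+$, and the value of $f_{\rm nm}$ is an integer strictly between $(1-\varepsilon)q^2$ and $(1+\varepsilon)q^2$;
\item $\sum_aU_af_a-f_c/m\in\mc C_+$, and the equations of $h$ hold for $f_c$, $f_\sigma$ and the auxiliary sharings, as claims in $\mc C_0$;
\item $w_a-f_\sigma f_a\in\mc C_0$ for all $a$, and $f_\lambda f_{\rm inv}-1\in\mc C_0$.
\end{enumerate}
Let $\mc A$ be the set of accepted dealers.

\subsection{Masking of the Sums}
By adding their shares of $f_\sigma$ and of each $w_a$ over $\mc A$, the users obtain $D+1$ sharings that hold $\Sigma_1$ and $\bm\Sigma_2$. As in~\cite{xia}, these are multiplied by a secret scalar so that only their ratio is disclosed. We use a packed form of multiplication by resharing~\cite{bgw,grr}.

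An \emph{instance} consists of a scalar sharing $\Lambda$ and sharings $F_1,\dots,F_m$. One call handles any number of instances.
\begin{enumerate}[label=M\arabic*.,leftmargin=2.5em]
\item Each user $j$ runs one certified sharing. For every instance, it deals a scalar sharing $A_j$ of $\Lambda(\alpha_j)$, a sharing $B_j$ of $(F_k(\alpha_j))_{k\in[m]}$, and a sharing $C_j$ with the claim $C_j-A_jB_j\in\mc C_0$. Let $J$ be the set of accepted dealers.
\item For each family $(E_j)=(A_j)$ or $(B_j)$ of each instance, put
\[
Z_r=\sum_{j\in J}v_j\alpha_j^rE_j,\qquad 0\le r<|J|-\delta-1 .
\]
For every $k\in[n]$, the users send user $k$ their shares of $\sum_{r<b}\alpha_k^rZ_r$. User $k$ decodes, and it broadcasts a flag if some content is nonzero.
\item If there is no flag, put $J'=J$. Otherwise, the users broadcast their shares of all $Z_r$ and decode them. In each slot of each family, they treat the values of the $Z_r$ as a syndrome and locate the errors. Removing all error positions from $J$ gives $J'$.
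\item Let $L_j$ be the Lagrange basis for the points $\alpha_{J'}$. The outputs of an instance are $O_l=\sum_{j\in J'}L_j(\beta_l)C_j$, $l\in[m]$.
\end{enumerate}
Lemma~\ref{lem:mult} shows that $O_l(\beta_k)=\Lambda(\beta_1)F_k(\beta_l)$. In particular, if $F_1=\dots=F_m$ is a scalar sharing, then $O_1$ is a scalar sharing of the product.

The users multiply the masks of the first $t+1$ members of $\mc A$ along a binary tree, with one call per level. This gives a scalar sharing of a value $\lambda$. They then pad the $D+1$ sum sharings with zero sharings, split them into groups of $m$, and multiply all groups by $\lambda$ in one more call.

\subsection{Private Aggregation}
Each user sends the federator the set $\mc A$ and its shares of the outputs of the last call. The federator takes the most frequent set and decodes
\[
\bm x=\lambda(\Sigma_1,\bm\Sigma_2)\in\F^{d+1}.
\]
If $\bm x=\bm0$, it outputs the zero span. Otherwise, it divides $\bm x$ by its first nonzero entry. It writes each ratio as a fraction whose numerator and denominator have absolute value at most $nqh_{\max}$, using the extended Euclidean algorithm.

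\begin{remark}\label{rem:nobc}
The broadcast channel can be removed at the federator's expense. Users send their broadcasts to the federator, who performs the public tests and announces confirmations, decisions, the presence of a flag, and $J'$. It forwards complaints and accusations to the dealer concerned. It sends a published packet to its owner, and it sends each other user only the relevant cross list. Every user then acts as before, and the coalition learns nothing new. By the counts in Appendix~\ref{app:main}, each user now sends \emph{and receives} $O(W)$ symbols in every execution, while the federator handles $O(nW)$.
\end{remark}

\section{Numerical Comparison}
\subsection{Choice of the Discriminator Function}\label{sec:relu}
ByITFL replaces the ReLU of FLTrust by a polynomial of low degree. CertITFL can use ReLU itself. Since $p>2dq^2$, for $|c|\le dq^2$ the equality $\sigma=\max\{c,0\}$ holds in $\F$ exactly when $\sigma(\sigma-c)=0$ and both $\sigma$ and $\sigma-c$ lie in $[0,dq^2]$ modulo $p$. The range equations of Section~\ref{sec:claims} therefore give $\kappa=O(\log(dq))$.

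\subsection{Tolerated Coalitions}
The experiments in~\cite{xia} use $n=40$, $b=10$, $\tau=3$, $q=1024$ and $\varepsilon=0.02$, and their discriminator has $h(0)\ne0$. Theorem~\ref{thm:converse} then applies for $201\le d\le786432$. With $m=1$ and $e=0$, condition~\eqref{eq:old} permits $t\le3$, so privacy does not extend to the ten Byzantine users acting together. Condition~\eqref{eq:new} permits $t=14$, and Theorem~\ref{thm:converse} excludes $t=15$. We report no training experiments, because the aggregation rules are those already evaluated in~\cite{xia,fltrust}.

\section{Conclusion}
For $1\le b\le t$, we found the exact number of users needed for discriminator-based aggregation with perfect privacy and zero error. For large models and $e\le n/2$, we also found the communication cost per user, up to a factor $\log q\log p$. Two questions remain besides this factor. For $b>t$, our scheme needs $b-t$ more users than the converse demands. Also, the converse relies on zero error, so it does not determine the cost when a small probability of error is allowed.

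\appendices

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}
Call a user \emph{compliant} at a given time if it has so far sent exactly the prescribed messages. At least $g$ users are compliant throughout. A sharing is \emph{established} if every compliant user holds its share. By~\eqref{eq:g}, an established sharing is decoded correctly by any party to whom the users send their shares. We need three lemmas.

\begin{lem}\label{lem:sound}
If a dealer is accepted, the final shares of the compliant users define unique established sharings, and these satisfy all claims. A compliant dealer whose claims are true is accepted. If such a dealer stops early and is still accepted, the established sharings are the ones it drew.
\end{lem}
\begin{proof}
Let $G$ be the set of users who are compliant at the end, and let $j,k\in G$. We first check that their final packets are consistent. If both are published, this was tested publicly. If exactly one is published, or if $j=k$ is unpublished, an inconsistency would have caused an accusation in the last round. If $j\ne k$ are both unpublished, an inconsistency would have caused two complaints with the same position and different entries, and hence rejection in S4.

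Fix a batch and a set $G_0\subseteq G$ of size $g$. Interpolation in $Y$ gives a polynomial $S'(X,Y)$ of degree less than $g$ in $Y$, with $S'(X,\alpha_k)=\col_k$ for $k\in G_0$. Its coefficients are linear combinations of these columns, so they lie in $\mc C$. For $j\in G$, the polynomials $S'(\alpha_j,Y)$ and $\row_j(Y)$ have degree less than $g$ and agree on $\alpha_{G_0}$. Hence they are equal. Comparing coefficients, for each claim $Q\in\mc C$ we obtain $Q'\in\mc C$ such that $Q'(\alpha_j)$ is the value that $j$ computes for $Q$, for all $j\in G$.

Applied to the degree claims, this yields the established sharings, which are unique because $g>\delta$. Substitute them into any claim $Q$. The result and $Q'$ have degree at most $2\delta$ and agree on $g\ge2\delta+1$ points. So they are equal, and the claim holds.

Finally, let the dealer follow the protocol until it possibly stops. If it confirms, all its packets were delivered. Non-Byzantine users then complain only with correct entries and never accuse, so at most $b$ packets are published, all of them correct. Of two conflicting complaints, at least one is wrong. Thus the dealer can be rejected only by stopping, and the compliant users hold the shares it drew.
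\end{proof}

\begin{lem}\label{lem:hide}
If the dealer prepares its packets as prescribed and its claims are true, the joint distribution of any $t$ packets does not depend on the contents of its sharings.
\end{lem}
\begin{proof}
Let $\mc T'$ be the set of the $t$ recipients. Their shares are uniform, whatever the contents are. Fix the sharings and a batch. The matrix $(\alpha_k^{a-1})_{k\in\mc T',a\in[t]}$ is invertible, and all $Q_a$ lie in $\mc C$. Hence $(R_1,\dots,R_t)\mapsto\col_{\mc T'}$ is a bijection of $\mc C^t$. The columns are therefore uniform, independent across batches and independent of the sharings. For $j\in\mc T'$, the values $R_a(\alpha_j)$ are determined by the $t$ equations $\row_j(\alpha_k)=\col_k(\alpha_j)$, $k\in\mc T'$. All other terms in these equations are functions of the columns and of $j$'s shares.
\end{proof}

\begin{lem}\label{lem:mult}
If the inputs of M1--M4 are established, so are the outputs, and $O_l(\beta_k)=\Lambda(\beta_1)F_k(\beta_l)$ for all $k,l\in[m]$.
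\end{lem}
\begin{proof}
Fix a family and a slot $k$. By Lemma~\ref{lem:sound}, the word $(E_j(\beta_k))_{j\in J}$ is the share vector of $\Lambda$ or of $F_k$, plus an error supported on Byzantine users. At least $g$ positions are correct. The syndrome of the word is $(Z_r(\beta_k))_r$, which has at least $b$ entries by~\eqref{eq:g}.

Suppose the error is nonzero. Any $b$ columns of the first $b$ parity checks are independent, so $\sum_{r<b}Z_r(\beta_k)Y^r$ is a nonzero polynomial. It has fewer than $b<g$ roots, so some compliant user raises a flag. Whenever there is a flag, M3 locates exactly the errors, again by~\eqref{eq:g}. In all cases, $|J'|\ge g\ge2\delta+1$, and every $j\in J'$ has dealt the correct contents. The certified claim gives $C_j(\beta_k)=(\Lambda F_k)(\alpha_j)$ for $j\in J'$. Since $\deg(\Lambda F_k)\le2\delta$, Lagrange interpolation yields $O_l(\beta_k)=(\Lambda F_k)(\beta_l)$.
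\end{proof}

\subsubsection{IT Privacy}
Fix a set $\mc T'\supseteq\mc T$ of size $t$. Extend the coalition's view by the packets that dealers in $\mc H$ prepare for $\mc T'$. Fix all updates and the masks $\lambda_{\mc H}$. We show by induction over the rounds before Step~E that:
\begin{enumerate*}[label=\emph{(\roman*)}]
\item the distribution of the extended view does not depend on $(\bm u_{\mc H},\lambda_{\mc H})$; and
\item the extended view determines the shares of $\mc T'$ in every sharing established so far.
\end{enumerate*}
Messages arise in three ways.

\emph{A dealer in $\mc H$.} Its claims are true, and it uses fresh coins. By Lemma~\ref{lem:hide}, the packets of $\mc T'$ have a fixed distribution given the entire past. If there is no confirmation, nothing more is sent. Otherwise, all users in $\mc H$ hold correct packets. They never accuse, and they never complain about each other, since missing lists are ignored. A cross list sent to $j\in\mc T$, or a complaint about $j$, is determined by $j$'s packet and $j$'s message. Only packets of $\mc T$ are published. So all later messages that the coalition sees in this run are functions of the extended view.

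\emph{A dealer in $\mc T$.} In this run, the users in $\mc H$ act deterministically on data that comes from the coalition. The view thus determines their messages and packets. If the dealer is accepted, the view determines its established sharings completely.

\emph{Steps M2 and M3.} Errors occur only at positions $j\in\mc T$. Each error is a slot of $E_j$ minus a share of $j$ in an input sharing, and the extended view determines both. It therefore determines the content of each $Z_r$. By~(ii), it also determines $t$ shares of $Z_r$, and hence $Z_r$ itself. This fixes all messages that users in $\mc H$ send in these steps.

All other sharings are public linear combinations of earlier ones, which completes the induction.

Let $V^-$ be the extended view before Step~E. It determines $\mc A$, and the contributions and masks of $\mc A\cap\mc T$. By~(ii), the messages of $\mc H$ in Step~E are functions of $V^-$ and $\bm x$. The next part shows, without using privacy, that $\bm x=\lambda(\Sigma_1,\bm\Sigma_2)$, that all accepted masks are nonzero, and that $\bm x$ determines $\bm\nu$.

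At least one of the $t+1$ factors of $\lambda$ belongs to a user in $\mc H$. By~(i), $\lambda$ is therefore uniform on $\F\setminus\{0\}$ given $V^-$ and all updates. If $(\Sigma_1,\bm\Sigma_2)$ is nonzero, it is a primitive integer vector, determined up to sign by $\bm\nu$, times a nonzero integer of absolute value less than $p$. Hence the conditional distribution of $\bm x$ depends only on $\bm\nu$. Call it $\pi_{\bm\nu}$. The joint probability of the updates and the view is
\[
\Pr(\bm u_0,\bm u_{\mc T},\bm u_{\mc H})\,\Pr(V^-\mid\bm u_0,\bm u_{\mc T})\,\pi_{\bm\nu}(\bm x).
\]
Fix the values of the conditioning variables in~\eqref{eq:privacy}. The values of $\mc A$ and $\hat{\bm u}_{\mc A\cap\mc T}$ restrict only $V^-$. Given these, the value of $\bm\nu$ restricts only $\bm u_{\mc H}$. The joint probability is then a function of $\bm u_{\mc H}$ times a function of $(V^-,\bm x)$, which proves~\eqref{eq:privacy}.

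\subsubsection{Byzantine Resilience and Dropout Tolerance}
By Lemma~\ref{lem:sound}, $\mc A$ contains all users who stay compliant, and accepted non-Byzantine users contribute their true updates. Silent users are rejected in S2.

Let $i\in\mc A$, so that V1--V4 hold. By V1, the $f_a$ encode a zero-padded integer vector $\hat{\bm u}_i$ with entries in $[-q,q]$. By V2, $\|\hat{\bm u}_i\|^2$ is congruent to an integer in the allowed interval. Both numbers lie in $[0,p)$, so they are equal and $\hat{\bm u}_i\in\mc U$. By V3, $f_\sigma$ holds $h(\langle\bm u_0,\hat{\bm u}_i\rangle)$. By V4, the $w_a$ hold the weighted update, and the mask is nonzero.

By Lemma~\ref{lem:mult}, the federator decodes $\bm x=\lambda(\Sigma_1,\bm\Sigma_2)$ with $\lambda\ne0$. It obtains the correct $\mc A$ because $g>b$. The entries of $(\Sigma_1,\bm\Sigma_2)$ have absolute value at most $T=nqh_{\max}$. If two fractions with numerators and denominators bounded by $T$ agree modulo $p$, their cross difference is a multiple of $p$ of absolute value at most $2T^2<p$. The fractions are therefore equal, and the federator recovers $\bm\nu$ exactly. This argument holds for all values of the coins.

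\subsubsection{Complexity}
By~\eqref{eq:g}, $K>\max\{b,t\}$, so $n-e=K+b+t<3K$. Consider $n$ parallel certified sharings with $N$ claims each. Each has $B\le N/K+4$ batches. A packet has $O(nB)$ symbols, a cross list has $O(B)$, and a complaint has $O(1)$, where an index counts as one symbol.

As a dealer, a user sends $n$ packets and publishes at most $b$. For each of the $n$ dealers, it sends at most $n$ cross lists, $n$ complaints and one accusation. Its total is
\[
O(n^2B)=O\Big(\frac{n^2N}{n-e}+n^2\Big).
\]
For V1--V4, we have $N=O(D\log q+\kappa)$. A multiplication call with $k$ instances has $N=O(k)$, and M2--M3 add $O(nk)$ symbols. There are $O(\log n)$ calls, with $t+\lceil(D+1)/m\rceil$ instances in total. Since $t<n-e$, each user sends $O(W)$ symbols. The federator broadcasts $d$ symbols. It reads only the messages of Step~E, which contain $n$ bits and at most $D+m$ shares per user.

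If no wrong message is sent, there are no complaints, publications or flags, and the same count bounds what a user receives. Dealing a batch takes $O(n)$ evaluations and interpolations, and checking one packet takes $O(1)$ of them per batch. The claims have $O(N)$ terms in total. Steps M2 and M4 take $O(n\mu)$ operations per instance. This gives $O(W\mu)$ operations. In general, a user also processes up to $b$ published packets per dealer and performs $O(n)$ decodings per instance, which costs at most a further factor $n$. The federator performs at most $D+m$ decodings. \hfill$\blacksquare$

\section{Proof for Theorem~\ref{thm:converse}}\label{app:converse}
\setcounter{subsubsection}{0}
\subsubsection{The Input Distribution}
Let $\bm u_0=(q,0,\dots,0)$, and put
\[
\rho=\sqrt{q^2-c^2},\quad \gamma=\Big\lceil\frac{\rho}{\sqrt{d-1}}\Big\rceil,\quad d'=\Big\lfloor\frac{\rho^2}{\gamma^2}\Big\rfloor\le d-1 .
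\]
Since $\rho^2\ge3q^2/4\ge d$, we have $\gamma^2\le4\rho^2/(d-1)\le\varepsilon\rho^2$. Hence
\[
(1-\varepsilon)\rho^2<d'\gamma^2\le\rho^2,\qquad d'>\frac{(1-\varepsilon)(d-1)}4\ge\frac d5 .
\]
For every $\bm y\in\{\pm1\}^{d'}$, the vector $(c,\gamma\bm y,\bm0)$ is therefore admissible, and its score is $h(qc)\ne0$. Moreover, every $\bm u\in\mc U$ with first entry $c$ satisfies
\begin{equation}\label{eq:radius}
\|\bm u\|^2-c^2<\rho^2+\varepsilon q^2\le\frac{1+4\varepsilon/3}{1-\varepsilon}\,d'\gamma^2\le\frac65d'\gamma^2 .
\end{equation}

We fix a set of at most $b+e-1$ silent users, and we regard at most $b-1$ of them as Byzantine and at most $e$ as dropouts. The other $n'$ users are \emph{active}. In a \emph{regular} execution, each active user $j$ follows the protocol on input $(c,\gamma\bm y_j,\bm0)$, where the $\bm y_j$ are independent and uniform. Then $\mc A$ is the set of active users, and
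\[
\bm\nu=(c,\gamma\bm z/n',\bm0),\qquad \bm z=\textstyle\sum_j\bm y_j .
\]
For a set $\mc P$ of active users, write $\bm z_{\mc P}=\sum_{j\in\mc P}\bm y_j$. Let $V_{\mc P}$ be the view of $\mc P$ together with the federator. Let $M_{\mc P}$ be the private user-to-user messages sent or received by members of $\mc P$.

\subsubsection{Pasting Two Executions}
Partition the active users into $\mc P,\mc Q,\mc S$ and $\{i\}$. The \emph{cut} $\Pi$ consists of the federator's view (including its coins and all broadcasts), the messages between $\mc P$ and $\mc Q$, and $(\bm y_{\mc S},M_{\mc S})$. It determines $\bm z$ and $\bm z_{\mc S}$.

\begin{lem}\label{lem:paste}
If two regular executions $\xi,\xi'$ of positive probability have the same cut, then
\[
\|\bm z-\bm z_{\mc S}-\bm z_{\mc P}(\xi)-\bm z_{\mc Q}(\xi')\|^2\le\tfrac65d' .
\]
\end{lem}
\begin{proof}
Give the federator, $\mc P$ and $\mc S$ their inputs and coins from $\xi$, and give $\mc Q$ those from $\xi'$. Make $i$ Byzantine. It sends $\mc Q$ its messages from $\xi'$ and everyone else its messages from $\xi$. Its broadcasts are the same in both executions. All other messages entering or leaving $\mc Q$ among the participating parties belong to the cut. By induction over the rounds, $\mc Q$ sees what it saw in $\xi'$, while $\mc P$, $\mc S$ and the federator see what they saw in $\xi$. So the federator outputs the same $\mc A$ and $\bm\nu$.

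This execution has at most $b$ Byzantine users. Let $\bm u_j$, $j\ne i$, be the inputs of its other active users. By zero error, there is $\hat{\bm u}\in\mc U$, with score $\sigma$, such that
\[
h(qc)\sum_{j\ne i}(\bm u_j-\bm\nu)+\sigma(\hat{\bm u}-\bm\nu)=\bm0 .
\]
Put $\bm v=n'\bm\nu-\sum_{j\ne i}\bm u_j$. The vector in the lemma consists of entries $2,\dots,d'+1$ of $\bm v/\gamma$. If $\sigma=0$, then $\bm v=\bm\nu$, so that vector is $\bm z/n'$ and has squared norm at most $d'$. If $\sigma\ne0$, the first coordinate of the equation shows that $\hat{\bm u}$ has first entry $c$. Then $\sigma=h(qc)$, so $\bm v=\hat{\bm u}$, and~\eqref{eq:radius} applies.
\end{proof}

\subsubsection{The Number of Users}
Suppose $s\le0$. Keep $n'=\min\{n,2t+1\}$ users active, so that $n-n'\le b+e-1$. Take $\mc S=\emptyset$, and take $\mc P$ and $\mc Q$ nonempty and of size at most $t$. Fix a regular execution in which $\bm y_i=-\bm1$ and all other $\bm y_j$ equal $\bm1$.

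Exchanging the inputs of $i$ and one member of $\mc P$ changes neither $\bm\nu$ nor the inputs of $\mc Q$. By~\eqref{eq:privacy}, some regular execution $\xi$ on the exchanged inputs has the same $V_{\mc Q}$, and hence the same cut. Symmetrically, some $\xi'$ with this cut has the input $-\bm1$ at one member of $\mc Q$. The vector in Lemma~\ref{lem:paste} is then
\[
\big((n'-2)-(|\mc P|-2)-(|\mc Q|-2)\big)\bm1=3\cdot\bm1 .
\]
Its squared norm is $9d'$, a contradiction. Thus $s\ge1$.

\subsubsection{Communication}
We need to convert a drop in mean squared error into information. The following lemma uses the standard passage from exponential moments to relative entropy, as in~\cite{bg}.

\begin{lem}\label{lem:transport}
Let $\pi$ be the uniform distribution on the $\pm1$ matrices $Y$ of a given size with prescribed column sums. For every distribution $\pi'$ on this set,
\[
\|\E_{\pi'}Y-\E_\pi Y\|^2\le4\,\mathrm{KL}(\pi'\|\pi),
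\]
where matrices are read as vectors and $\mathrm{KL}$ is in nats.
\end{lem}
\begin{proof}
Under $\pi$, the columns are independent uniform permutations of fixed lists. The entries are therefore negatively associated~\cite{jp}. In particular, $\E\prod_a\phi_a(Y_a)\le\prod_a\E\phi_a(Y_a)$ for nonnegative functions $\phi_a$ that are all nondecreasing or all nonincreasing.

Put $\bar Y=Y-\E_\pi Y$. If the entries of $\theta$ are all nonnegative or all nonpositive, Hoeffding's lemma now gives $\E_\pi\exp\langle\theta,\bar Y\rangle\le\exp(\|\theta\|^2/2)$. Splitting a general $\theta$ into its positive and negative parts and applying Cauchy--Schwarz gives $\E_\pi\exp\langle\theta,\bar Y\rangle\le\exp(\|\theta\|^2)$. The variational formula for relative entropy yields $\mathrm{KL}(\pi'\|\pi)\ge\langle\theta,\E_{\pi'}\bar Y\rangle-\|\theta\|^2$. Take $\theta=\E_{\pi'}\bar Y/2$.
\end{proof}

Let exactly $b+e-1$ users be silent, so that $n'=2t+1+s$. Given the inputs and coins of all other parties, the messages sent by an active user $j$ determine the output, and hence $\bm y_j$. So user $j$ sends at least $d'\ge d/5$ bits. For the second term we may assume $t\ge2$.

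Fix any set $\mc S$ of $s$ active users. Partition the other active users into $\mc P,\mc Q,\{i\}$ with $|\mc P|=|\mc Q|=t$. Draw two regular executions that are conditionally independent given a common cut $\Pi$. Taking expectations in Lemma~\ref{lem:paste}, and using that variances of independent vectors add, we get
\[
\mmse(\bm z_{\mc P}|\Pi)+\mmse(\bm z_{\mc Q}|\Pi)\le\tfrac65d' .
\]
Put $\Gamma_{\mc P}=(V_{\mc P},\bm y_{\mc S},M_{\mc S})$. It determines $\Pi$ and $\bm z_{\mc P}$. Since $\bm y_i=\bm z-\bm z_{\mc S}-\bm z_{\mc P}-\bm z_{\mc Q}$,
\[
\mmse(\bm y_i|\Gamma_{\mc P})=\mmse(\bm z_{\mc Q}|\Gamma_{\mc P})\le\mmse(\bm z_{\mc Q}|\Pi).
\]
The same holds with $\mc P$ and $\mc Q$ exchanged, so
\[
\mmse(\bm y_i|\Gamma_{\mc P})+\mmse(\bm y_i|\Gamma_{\mc Q})\le\tfrac65d' .
\]
Average this over all ordered partitions $(\mc P,\mc Q,\{i\})$. The two terms have the same average, and $\Gamma_{\mc P}$ does not depend on the choice of $i$. Hence there is a set $\mc P$ such that the set $\mc R$ of the $t+1$ active users outside $\mc P\cup\mc S$ satisfies
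\begin{equation}\label{eq:after}
\mmse(\bm y_{\mc R}|\Gamma_{\mc P})=\sum_{i\in\mc R}\mmse(\bm y_i|\Gamma_{\mc P})\le\tfrac35(t+1)d' .
\end{equation}

Now omit the messages $M_{\mc S}$ and put $\Gamma=(V_{\mc P},\bm y_{\mc S})$. By~\eqref{eq:privacy}, $V_{\mc P}$ is independent of $(\bm y_{\mc R},\bm y_{\mc S})$ given $(\bm y_{\mc P},\bm z)$, and it determines the latter pair. Given $\Gamma$, the matrix $\bm y_{\mc R}$ is therefore uniform subject to its column sums $\bm z_{\mc R}$. Each row has conditional mean $\bm z_{\mc R}/(t+1)$, so
\begin{equation}\label{eq:before}
\mmse(\bm y_{\mc R}|\Gamma)=(t+1)d'-\frac{\E\|\bm z_{\mc R}\|^2}{t+1}=td' .
\end{equation}
Apply Lemma~\ref{lem:transport} to the distributions of $\bm y_{\mc R}$ given $\Gamma$ and given $\Gamma_{\mc P}$. With the orthogonality of conditional expectations, \eqref{eq:after} and~\eqref{eq:before}, this gives
\begin{align*}
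H(M_{\mc S})&\ge I(\bm y_{\mc R};M_{\mc S}\mid\Gamma)\\
&\ge\tfrac14\,\E\big\|\E[\bm y_{\mc R}|\Gamma_{\mc P}]-\E[\bm y_{\mc R}|\Gamma]\big\|^2\\
&=\tfrac14\big(\mmse(\bm y_{\mc R}|\Gamma)-\mmse(\bm y_{\mc R}|\Gamma_{\mc P})\big)\\
&\ge\frac{(2t-3)d'}{20}\ge\frac{(2t-3)d}{100}.
\end{align*}
This bound is in nats, so it also holds in bits.

Let $\ell_j$ be the total number of bits on the private user-to-user links into and out of $j$. Then $\sum_{j\in\mc S}\ell_j\ge H(M_{\mc S})$ for every $\mc S$. Averaging over $\mc S$ shows that the mean of $\ell_j$ over the active users is at least $(2t-3)d/(100s)$. Each link is counted at most twice, and only active users send. So they send at least $(2t-3)d/(200s)$ bits on average. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
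\bibitem{bonawitz} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{ACM CCS}, 2017.
\bibitem{blanchard} P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, ``Machine learning with adversaries: Byzantine tolerant gradient descent,'' in \emph{NeurIPS}, 2017.
\bibitem{fltrust} X. Cao, M. Fang, J. Liu, and N. Z. Gong, ``FLTrust: Byzantine-robust federated learning via trust bootstrapping,'' in \emph{NDSS}, 2021.
\bibitem{xia} Y. Xia, C. Hofmeister, M. Egger, and R. Bitar, ``Perfect privacy for discriminator-based Byzantine-resilient federated learning,'' arXiv:2506.13561, 2025.
\bibitem{brea} J. So, B. G\"uler, and A. S. Avestimehr, ``Byzantine-resilient secure federated learning,'' \emph{IEEE J. Sel. Areas Commun.}, 2021.
\bibitem{byzsecagg} T. Jahani-Nezhad, M. A. Maddah-Ali, and G. Caire, ``ByzSecAgg: A Byzantine-resistant secure aggregation scheme for federated learning based on coded computing and vector commitment,'' arXiv preprint, 2023.
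\bibitem{rflpa} P. Mai, R. Yan, and Y. Pang, ``RFLPA: A robust federated learning framework against poisoning attacks with secure aggregation,'' in \emph{NeurIPS}, 2024.
\bibitem{giskard} O. Touat, C. Sabater, M. Maouche, and S. Ben Mokhtar, ``Giskard: Byzantine robust and private aggregation for large-scale decentralized learning,'' arXiv:2606.19129, 2026.
\bibitem{yi} L. Yi, J. Zhu, K. Wan, and X. Tang, ``The capacity of information-theoretic secure aggregation in federated learning,'' arXiv:2606.07277, 2026.
\bibitem{fhm} M. Fitzi, M. Hirt, and U. Maurer, ``Trading correctness for privacy in unconditional multi-party computation,'' in \emph{CRYPTO}, 1998, corrected version.
\bibitem{hm} M. Hirt and M. Mularczyk, ``Efficient MPC with a mixed adversary,'' in \emph{ITC}, 2020.
\bibitem{fy} M. Franklin and M. Yung, ``Communication complexity of secure computation,'' in \emph{STOC}, 1992.
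\bibitem{dik} I. Damg{\aa}rd, Y. Ishai, and M. Kr{\o}igaard, ``Perfectly secure multiparty computation and the computational overhead of cryptography,'' in \emph{EUROCRYPT}, 2010.
\bibitem{dln} I. Damg{\aa}rd, K. G. Larsen, and J. B. Nielsen, ``Communication lower bounds for statistically secure MPC, with or without preprocessing,'' in \emph{CRYPTO}, 2019.
\bibitem{ds} I. Damg{\aa}rd and N. I. Schwartzbach, ``Communication lower bounds for perfect maliciously secure MPC,'' IACR ePrint 2020/251.
\bibitem{dls} I. Damg{\aa}rd, B. Li, and N. I. Schwartzbach, ``More communication lower bounds for information-theoretic MPC,'' in \emph{ITC}, 2021.
\bibitem{sy} Y. Song and X. Ye, preprint on perfectly secure MPC and packed Beaver triples, IACR ePrint Archive, Aug. 2025, announced at iacr.org/news/item/26343.
\bibitem{prio} H. Corrigan-Gibbs and D. Boneh, ``Prio: Private, robust, and scalable computation of aggregate statistics,'' in \emph{NSDI}, 2017.
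\bibitem{akp} B. Applebaum, E. Kachlon, and A. Patra, ``Verifiable relation sharing and multi-verifier zero-knowledge in two rounds: Trading NIZKs with honest majority,'' in \emph{CRYPTO}, 2022.
\bibitem{bgw} M. Ben-Or, S. Goldwasser, and A. Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{STOC}, 1988.
\bibitem{al} G. Asharov and Y. Lindell, ``A full proof of the BGW protocol for perfectly secure multiparty computation,'' \emph{J. Cryptology}, 2017.
\bibitem{aapp} I. Abraham, G. Asharov, S. Patil, and A. Patra, ``Detect, pack and batch: Perfectly-secure MPC with linear communication and constant expected time,'' in \emph{EUROCRYPT}, 2023.
\bibitem{bh} Z. Beerliov\'a-Trub\'iniov\'a and M. Hirt, ``Perfectly-secure MPC with linear communication complexity,'' in \emph{TCC}, 2008.
\bibitem{lcc} Q. Yu \emph{et al.}, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{AISTATS}, 2019.
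\bibitem{grr} R. Gennaro, M. O. Rabin, and T. Rabin, ``Simplified VSS and fast-track multiparty computations with applications to threshold cryptography,'' in \emph{PODC}, 1998.
\bibitem{bg} S. G. Bobkov and F. G\"otze, ``Exponential integrability and transportation cost related to logarithmic Sobolev inequalities,'' \emph{J. Funct. Anal.}, 1999.
\bibitem{jp} K. Joag-Dev and F. Proschan, ``Negative association of random variables with applications,'' \emph{Ann. Statist.}, 1983.
\end{thebibliography}

\end{document}
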